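# A Short Convergence Proof for the Spectral Bundle Cutting Plane Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmberg proved that the spectral bundle method, combined with a maximum violation oracle and the deletion of inactive constraints, solves strictly feasible semidefinite programs with constant trace and finitely many inequalities. We give a short, self-contained proof of this theorem for the same algorithm and the same range of parameters. One identity shows that the predicted decrease controls infeasibility and the duality gap. One expansion of a quadratic along a segment covers inner iterations, null steps and inexact eigenvalue computations together. The proof needs no convergence theory of bundle methods and only weak duality. In a separate section, using the Łojasiewicz inequality, we show that the stability centers converge whenever the dual problem has an optimal solution. Thus dual attainment may replace strict feasibility, which answers a question in Helmberg's paper.

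**MSC 2020:** 90C22; 90C25, 65K05

**Keywords:** cutting planes, Łojasiewicz inequality, semidefinite programming, separation oracle, spectral bundle method

## 1 Introduction

Helmberg and Rendl [14] introduced the spectral bundle method for semidefinite programs too large for interior point codes, and Helmberg and Kiwiel [13] adapted it to inequality constraints. Helmberg [12] then let an oracle supply the inequalities during the run and allowed inactive ones to be discarded. His main result [12, Theorem 4.8] says that this algorithm solves every strictly feasible instance. How much of the theory of bundle methods does it take to see this?

The proof in [12] takes a good deal. It establishes optimality separately for termination, an infinite inner loop, an infinite sequence of null steps, and infinitely many descent steps. The second and third cases rest on two convergence lemmas from [13], one of which needs a modified proof for inexact evaluation [12, footnote 1]. They also use a primal convergence theorem for a fixed set of constraints, which in turn uses the dual convergence theorem of [13].

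Later work has widened the setting. Belloni and Sagastizábal [4] analyze dynamic bundle methods for a larger class of separation procedures. Kiwiel [16] admits inexact oracles and weakens the assumptions on the primal problem. For fixed constraints and exactly solved subproblems, rates of convergence are known [7, 8, 2, 18]. In the algorithm of [12], however, the constraints change, and a subproblem may receive just one sweep of coordinate maximization.

Our proof works directly with the quadratic function that this sweep increases. We freeze the slack vector and move the primal matrix along a segment. The slope along this segment is exactly the quantity that the inner iteration test and the null step test both bound from below. So the two kinds of steps need only one argument, and it does not matter whether the subproblem or the eigenvalue problem was solved exactly. We never regard a candidate as a proximal point, nor do we study the convergence of the candidates. Optimality follows in all four cases from a single passage to the limit. The lemmas from [13], both convergence theorems for fixed constraints, and strong duality drop out.

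The ingredients are classical. The segment estimate is that of Frank and Wolfe [11], and combining the aggregate with the newest subgradient underlies Kiwiel's analysis of null steps [15], see also [7]. The duality between conditional gradient steps and subgradient or bundle steps is studied in [3, 10, 17], and the augmented Lagrangian view in [18]. Primal recovery from aggregates is found in [9, 12]. We use the oracle, the summability of the predicted decreases at descent steps, and strict feasibility as in [12]. Our contribution is to apply the segment estimate at frozen slack so that it replaces all the imported theory.

We also settle the question of [12, Remark 4.9]: the centers do remain bounded if their values never fall below the value of some dual feasible point. We are not aware of an earlier answer. Our account of [4, 16] relies on their abstracts, however, and we claim no priority for the convergence of the function values without strict feasibility, which [16] may cover.

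In §2 we state the algorithm and say what it means to solve the problem. The whole proof of Helmberg's theorem is in §3. The extension is in §4, and nothing before it depends on it.

We write $S_n$ for the symmetric matrices of order $n$, with inner product $\langle A,B\rangle=\operatorname{tr}AB$, and $X\succeq0$ for positive semidefiniteness. The Euclidean norm is $\|\cdot\|$, the $\ell_1$ norm is $\|\cdot\|_1$, and $e$ is the vector of all ones. Let $M=\{1,\dots,m\}$ and $Y=\mathbb R^m_+$. For $J\subseteq M$, the vector $[v]_J$ agrees with $v$ on $J$ and is zero elsewhere, and $Y_J=\{[v]_J:v\in Y\}$. Inequalities and maxima of vectors are taken componentwise.

## 2 The cutting plane algorithm

Let $C\in S_n$, $b\in\mathbb R^m$, $a>0$, and let $\mathcal A:S_n\to\mathbb R^m$ be linear. The set $\mathcal W=\{X\succeq0:\operatorname{tr}X=a\}$ is compact and convex. The problem is

$$
\text{(P)}\qquad \max\ \langle C,X\rangle\quad\text{s.t.}\quad \mathcal AX\le b,\ X\in\mathcal W .
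$$

Its Lagrangian and dual function are

$$
L(X,y)=\langle C,X\rangle+\langle b-\mathcal AX,y\rangle,\qquad f(y)=\max_{X\in\mathcal W}L(X,y)\quad(y\in Y).
$$

The function $f$ is continuous, and $\inf f$ and $\operatorname{Argmin}f$ always refer to $Y$. For feasible $X$ and $y\in Y$ we have weak duality,

$$
\langle C,X\rangle\le L(X,y)\le f(y). \tag{1}
$$

The inequalities are accessed through a *maximum violation oracle*. Given $W$, it confirms $\mathcal AW\le b$ or, if this fails, returns an index $j\in M$ minimizing $(b-\mathcal AW)_j$.

The algorithm maintains an index set $J\subseteq M$, a *center* $\hat y\in Y_J$, a *model* $\widehat{\mathcal W}\subseteq\mathcal W$ and a slack vector $\hat\eta$. For the current $J$ and $\hat y$ and a fixed weight $u>0$, put

$$
\psi(W,\eta)=\langle C,W\rangle+\langle[b-\eta-\mathcal AW]_J,\hat y\rangle-\frac1{2u}\|[b-\eta-\mathcal AW]_J\|^2. \tag{2}
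$$

**Algorithm 2.1** ([12, Algorithm 4.2] with stopping tolerance zero)

Input: $J\subseteq M$, $\hat y\in Y_J$, a nonempty closed convex $\widehat{\mathcal W}\subseteq\mathcal W$, $u>0$, $\kappa_{\rm M}\in(0,\infty]$, and $0<\kappa\le\bar\kappa<1$. Initially $\hat\eta=0$.

*Step 1 (Primal matrix).* Choose a maximizer $W$ of $\psi(\cdot,\hat\eta)$ over $\widehat{\mathcal W}$.

*Step 2 (Separation).* If the oracle, called at $W$, returns some $j\notin J$, add $j$ to $J$ and go to Step 1.

*Step 3 (Slack and candidate).* Let $\eta$ maximize $\psi(W,\cdot)$ over $Y_J$, and put

$$
g=[b-\eta-\mathcal AW]_J,\qquad y=\hat y-g/u,\qquad \delta=f(\hat y)-L(W,y).
$$

If $\delta\le0$, stop. Otherwise set $\hat\eta=\eta$.

*Step 4 (Inner iteration).* If $L(S,y)-L(W,y)>\kappa_{\rm M}\delta$ for some $S\in\widehat{\mathcal W}$, go to Step 1.

*Step 5 (Evaluation).* Find $S\in\mathcal W$ satisfying one of the following conditions, and take the corresponding step.

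- (a) $f(\hat y)-L(S,y)\le\bar\kappa\delta$. *Null step:* keep $\hat y$ and $J$.
- (b) $L(S,y)=f(y)$ and $f(\hat y)-f(y)\ge\kappa\delta$. *Descent step:* replace $\hat y$ by $y$ and $J$ by $\{j\in J:\eta_j=0\}$.

*Step 6 (New model).* Replace $\widehat{\mathcal W}$ by any closed convex subset of $\mathcal W$ containing $W$ and $S$, and go to Step 1.

**Remarks 2.2** (i) The maximization in Step 3 separates by coordinates. With $v=[b-\mathcal AW-u\hat y]_J$ it gives $\eta=\max\{v,0\}$ and $uy=\max\{-v,0\}$. Hence

$$
\eta,\,y\in Y_J,\qquad\langle\eta,y\rangle=0. \tag{3}
$$

In particular, a descent step preserves $\hat y\in Y_J$.

(ii) We have changed only the notation of [12] and omitted its unused point $y^{+1/2}$. By (3), the quantities written there as $f^J(\hat y)$, $f^J(y)$, $f^J_{W,\eta}(y)$ and $f^J_{S,0}(y)$ equal $f(\hat y)$, $f(y)$, $L(W,y)$ and $L(S,y)$. We read the final jump in [12] as a return to trial point finding, as is clearly intended.

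A *pass* consists of the loop of Steps 1 and 2, which repeats at most $m$ times, one execution of Step 3, and what follows until Step 1 is entered again. It ends with a stop, an inner iteration, a null step or a descent step. We number the passes $t=0,1,\dots$ and write $\hat y^t,W^t,\eta^t,y^t,\delta_t$ for the values in Step 3. If the algorithm stops, we extend these sequences by repeating their last terms.

**Definition 2.3** *Let $T$ be the set of passes ending in a descent step if there are infinitely many, and let $T=\{0,1,\dots\}$ otherwise. A run* solves (P) *if the centers $\hat y^t$ are bounded, all their cluster points minimize $f$, and all cluster points of $(W^t)_{t\in T}$ are optimal for* (P).

This includes all conclusions of [12, Lemmas 4.4–4.7], which together form the assertion of [12, Theorem 4.8]. For a run that stops, it says that the last matrix and the last center are optimal.

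## 3 Convergence under strict feasibility

We begin by showing that $\delta$ measures the error with respect to all constraints, including those outside $J$.

**Lemma 3.1** *In every pass, $\|g\|^2\le u\delta$ and*

$$
\mathcal AW\le b+\sqrt{u\delta}\,e,\qquad f(\hat y)\le\langle C,W\rangle+\delta+\sqrt{u\delta}\,\|\hat y\|. \tag{4}
$$

**Proof.** By (3), $L(W,y)=\langle C,W\rangle+\langle g,y\rangle$. Substituting $y=\hat y-g/u$ gives

$$
\delta-\frac{\|g\|^2}{u}=f(\hat y)-\langle C,W\rangle-\langle g,\hat y\rangle=\big(f(\hat y)-L(W,\hat y)\big)+\langle\eta,\hat y\rangle\ge0. \tag{5}
$$

This yields $\|g\|^2\le u\delta$ and, by the Cauchy–Schwarz inequality, the second part of (4). If $W$ is infeasible, then the most violated index $j$ returned by the oracle lies in $J$, because the algorithm went on to Step 3. For this index, $(b-\mathcal AW)_j=g_j+\eta_j\ge-\sqrt{u\delta}$. ∎

The next lemma treats inner iterations and null steps, in any order.

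**Lemma 3.2** *If the algorithm does not stop and takes only finitely many descent steps, then $\delta_t\to0$.*

**Proof.** Indices are deleted only at descent steps, and $M$ is finite. So from some pass on, $\hat y$ and $J$ are constant, and the function $\psi$ no longer changes. Consider only such passes $t$, and put

$$
\psi_t=\psi(W^t,\eta^t),\qquad\gamma=\min\{\kappa_{\rm M},1-\bar\kappa\}>0,\qquad K=\max_{X,X'\in\mathcal W}\frac{\|\mathcal A(X-X')\|^2}{2u}.
$$

Whether pass $t$ ends by Step 4 or by Step 5(a), the model of pass $t+1$ contains $W^t$ and a matrix $S$ with

$$
L(S,y^t)-L(W^t,y^t)\ge\gamma\delta_t .
$$

By convexity it contains $W^t+\theta(S-W^t)$ for all $\theta\in[0,1]$. Using Step 3 and Step 1 of pass $t+1$, and then expanding the square in (2), we get

$$
\begin{aligned}
\psi_{t+1}&\ge\psi(W^{t+1},\eta^t)\ \ge\ \psi\big(W^t+\theta(S-W^t),\eta^t\big)\\
&=\psi_t+\theta\big(L(S,y^t)-L(W^t,y^t)\big)-\frac{\theta^2}{2u}\|[\mathcal A(S-W^t)]_J\|^2\\
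&\ge\psi_t+\theta\gamma\delta_t-\theta^2K .
\end{aligned} \tag{6}
$$

The choice $\theta=0$ shows that $\psi_t$ is nondecreasing, and $\psi_t\le f(\hat y)$ by (5). Hence $\psi_{t+1}-\psi_t\to0$. Now (6) gives $\limsup\delta_t\le\theta K/\gamma$ for every $\theta\in(0,1]$. ∎

**Lemma 3.3** *Every run with bounded centers solves* (P).

**Proof.** The values $f(\hat y^t)$ are nonincreasing and bounded. Call their limit $\bar f$. We have $\delta_t\to0$ along $T$. Indeed, if the algorithm stops, the last $\delta$ is zero by Lemma 3.1. If there are infinitely many descent steps, Step 5(b) gives $\kappa\sum_{t\in T}\delta_t\le f(\hat y^0)-\bar f$. The remaining case is Lemma 3.2.

Let $\bar y\in Y$ be any cluster point of the centers and $\bar W\in\mathcal W$ any cluster point of $(W^t)_{t\in T}$. Both exist by compactness. Continuity of $f$ and passage to the limit in (4) give

$$
\mathcal A\bar W\le b,\qquad f(\bar y)=\bar f\le\langle C,\bar W\rangle .
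$$

By (1), both $\bar W$ and $\bar y$ are optimal. ∎

Helmberg's theorem follows.

**Theorem 3.4** *If some $\bar X\in\mathcal W$ satisfies $\mathcal A\bar X<b$, then every run of Algorithm 2.1 solves* (P).

**Proof.** Choose $\sigma>0$ with $b-\mathcal A\bar X\ge\sigma e$. Then

$$
\langle C,\bar X\rangle+\sigma\|\hat y^t\|_1\le L(\bar X,\hat y^t)\le f(\hat y^t)\le f(\hat y^0).
$$

So the centers are bounded, and Lemma 3.3 applies. ∎

**Remarks 3.5** (i) The centers are also bounded if there are finitely many descent steps or if $f$ has bounded sublevel sets. Thus Lemma 3.3 recovers each of [12, Lemmas 4.4–4.7] under its own hypothesis.

(ii) Under the hypothesis of Theorem 3.4, the stopping test $\delta\le\varepsilon_{\rm opt}(|f(\hat y)|+1)$ of [12] with $\varepsilon_{\rm opt}>0$ is met after finitely many passes, since $\delta_t\to0$ along $T$. Then (4) bounds the infeasibility and the gap of the output.

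(iii) Of the set $\mathcal W$ we have used only compactness and convexity.

## 4 Extension to problems without a strictly feasible point

For a fixed set of constraints, the squared distance from the center to a dual solution grows by at most a multiple of $\delta$ per descent step, and these errors are summable. Constraints outside $J$ add errors of order $\sqrt\delta$, for which summability is no longer evident. We will show that the norm of the centers grows at most logarithmically in the reciprocal of the optimality gap. This is slow enough for an error bound with polynomially growing constant to apply.

**Lemma 4.1** *In every pass and for every $z\in Y$,*

$$
f(\hat y)-f(z)\le\delta+\sqrt{u\delta}\,\|z\|_1+\frac u2\big(\|\hat y\|^2-\|y\|^2\big), \tag{7}
$$

$$
f(\hat y)-f(z)\le\delta+\sqrt{u\delta}\,\|z-\hat y\|_1. \tag{8}
$$

**Proof.** Put $s=b-\mathcal AW$ and $\rho=\sqrt{u\delta}$. Lemma 3.1 gives $s\ge-\rho e$ and $\|g\|\le\rho$. From $f(\hat y)=\delta+\langle C,W\rangle+\langle g,y\rangle$ and $f(z)\ge L(W,z)$ we obtain

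$$
f(\hat y)-f(z)\le\delta+\langle g,y\rangle-\langle s,z\rangle .
$$

For (7), use $-\langle s,z\rangle\le\rho\|z\|_1$ and $\langle g,y\rangle=u\langle\hat y-y,y\rangle\le\frac u2(\|\hat y\|^2-\|y\|^2)$.

For (8), use $\langle g,y\rangle\le\langle g,\hat y\rangle$ and $g_j\hat y_j-s_jz_j\le\rho|z_j-\hat y_j|$. The last inequality holds for $j\in J$ because $s_j\ge g_j$ and $z_j\ge0$. It holds for $j\notin J$ because $\hat y_j=0$ and $s_j\ge-\rho$. ∎

The error bound is the following form of the Łojasiewicz inequality.

**Theorem 4.2** ([5, Theorem 2.6.6 with Proposition 2.6.2]) *Let $Z\subseteq\mathbb R^m$ be closed and semialgebraic. Let $h,d:Z\to\mathbb R$ be continuous semialgebraic functions such that $d$ vanishes wherever $h$ does. Then there are $c>0$ and positive integers $N,p$ with*

$$
|d(z)|^N\le c\,(1+\|z\|^2)^p\,|h(z)|\qquad\text{for all }z\in Z.
$$

If $\operatorname{Argmin}f\ne\emptyset$, this applies to $Z=Y$, $h=f-\min f$ and $d=\operatorname{dist}(\cdot,\operatorname{Argmin}f)$. Indeed, $\mathcal W$ is semialgebraic, so $h$ and $d$ are semialgebraic by the Tarski–Seidenberg theorem [5, §2.2].

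**Theorem 4.3** *In every run of Algorithm 2.1, $f(\hat y^t)\downarrow\inf f$. If $\operatorname{Argmin}f\ne\emptyset$, the centers converge to a minimizer of $f$ and the run solves* (P). *If $\operatorname{Argmin}f=\emptyset$, then $\|\hat y^t\|\to\infty$.*

**Proof.** If there are finitely many descent steps, the centers are eventually constant and Lemma 3.3 gives all claims. Otherwise let $x^0,x^1,\dots$ be the successive distinct centers, and let $\Delta_i>0$ be the value of $\delta$ in the descent step from $x^i$ to $x^{i+1}$. By Lemma 3.1 and Step 5(b),

$$
u\|x^{i+1}-x^i\|^2\le\Delta_i\le\frac{f(x^i)-f(x^{i+1})}{\kappa}. \tag{9}
$$

Suppose $\lim f(x^i)>f(z)$ for some $z\in Y$. Then $\Delta_i\to0$ by (9). By (7), $\|x^i\|^2$ eventually decreases by at least a fixed positive amount at every step, which is impossible. Hence $f(x^i)\downarrow\inf f$. Every cluster point of the centers therefore minimizes $f$, so $\|x^i\|\to\infty$ if there is no minimizer.

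Now fix a minimizer $z$ and put $h_i=f(x^i)-f(z)$. Then $h_i\downarrow0$ and $h_i\ge\kappa\Delta_i>0$. Below, $c_1,c_2,c_3$ are positive constants independent of $i$. Inserting $\sqrt{u\Delta_i}\,\|z\|_1\le h_i+u\|z\|_1^2\Delta_i/(4h_i)$ into (7) and using $h_i\le h_0$ gives

$$
\frac u2\big(\|x^{i+1}\|^2-\|x^i\|^2\big)\le\Big(h_0+\frac u4\|z\|_1^2\Big)\frac{\Delta_i}{h_i}.
$$

By (9), $\kappa\Delta_i/h_i\le1-h_{i+1}/h_i\le\log(h_i/h_{i+1})$. Summation yields

$$
\|x^i\|^2\le\|x^0\|^2+c_1\log(h_0/h_i). \tag{10}
$$

Take $N$ and $p$ from Theorem 4.2 and put $\alpha=1/(2N)\le1/2$. By (10), the sequence $(1+\|x^i\|^2)^p\sqrt{h_i}$ is bounded. Therefore $d(x^i)\le c_2h_i^\alpha$. Apply (8) to a minimizer nearest to $x^i$. Since $\Delta_i\le\sqrt{\Delta_ih_i/\kappa}$ and $\sqrt{h_i}\le h_0^{1/2-\alpha}h_i^\alpha$, we obtain

$$
h_i\le\Delta_i+\sqrt{mu\Delta_i}\;d(x^i)\le c_3\sqrt{\Delta_i}\,h_i^\alpha .
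$$

Multiply this by $\sqrt{\Delta_i}/h_i$. With (9) and the concavity of $r\mapsto r^\alpha$ it follows that

$$
\sqrt u\,\|x^{i+1}-x^i\|\le\sqrt{\Delta_i}\le\frac{c_3}{\kappa}\,h_i^{\alpha-1}(h_i-h_{i+1})\le\frac{c_3}{\kappa\alpha}\big(h_i^\alpha-h_{i+1}^\alpha\big).
$$

The step lengths are thus summable, so the centers converge. Lemma 3.3 completes the proof. ∎

**Remarks 4.4** (i) Suppose, as in [12, Remark 4.9], that some $\tilde y\in Y$ satisfies $f(\hat y^t)\ge f(\tilde y)$ for all $t$. The first assertion of Theorem 4.3 shows that $\tilde y$ is a minimizer. The second shows that the centers converge, so they are bounded.

(ii) The difference of squared norms in (7) is modeled on Rockafellar's estimate for the method of multipliers [19]. The last display of the proof is Łojasiewicz's finite length argument, in the discrete form familiar from [1, 6]. Estimate (10) lets us use it without assuming bounded iterates.
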